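# Explicit Signed $\varepsilon$-Samples of Polynomial Size for Linear Threshold Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct, in time $\mathsf{poly}(n/\varepsilon)$, a list of points of the binary cube with integer weights, possibly negative, whose weighted average estimates the acceptance probability of every linear threshold function to within $\varepsilon$. Equivalently, we give a weighted pseudorandom generator for halfspaces with the optimal seed length $O(\log(n/\varepsilon))$. Polynomial size is also achieved for spherical caps, combinatorial rectangles and, more generally, Fourier shapes. For polynomially small $\varepsilon$, the earlier constructions of polynomial size for these classes only hit large sets, and those that estimate measure have superpolynomial size. Our construction uses negative weights, so it does not give an ordinary pseudorandom generator.

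## 1 Introduction

A random sample of $O(n/\varepsilon^2)$ points estimates the measure of every halfspace in $\mathbb{R}^n$ to within $\varepsilon$. Finding a comparable sample deterministically is a basic problem of derandomization in high dimension. Rabani and Shpilka [RS10] solved its one-sided form. They constructed $\mathsf{poly}(n/\varepsilon)$ points of the cube $\mathcal{B}_n=\{-1,1\}^n$ that meet every halfspace of measure greater than $\varepsilon$, and proposed this $\varepsilon$-net as a first step towards pseudorandom generators for geometric tests. The two-sided problem has been studied intensively since then. For $\varepsilon=1/n$, however, the best published samples have size $n^{O((\log\log n)^2)}$ on the cube [GKM18] and $n^{O(\log\log n)}$ on the sphere [KM15].

In this paper we obtain two-sided estimates with polynomially many points, by allowing weights of both signs, as is common in numerical integration. A *signed sample* $P$ on a probability space $\Omega$ is a list of points $x_1,\dots,x_N\in\Omega$ together with integers $\rho_1,\dots,\rho_N$. Its *size* is $N$, its *weight* is $\max_j|\rho_j|$, and its estimate for a function $F$ is
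$$P[F]=\frac1N\sum_{j=1}^N\rho_jF(x_j).$$
It is a *signed $\varepsilon$-sample* for a class of functions if $|P[F]-\mathbb{E}F|\le\varepsilon$ for every $F$ in the class. This is the notion of a weighted pseudorandom generator with seed length $\log N$, due to Braverman, Cohen and Garg [BCG20]. A construction is *explicit* if a deterministic algorithm outputs the list in time polynomial in the stated bound on its size.

A linear threshold function (LTF) is the indicator of a set $\{x:\langle v,x\rangle\ge\theta\}$. In the statements below $m,n\ge2$ and $0<\varepsilon<1/2$. The parameter $\gamma>0$ is an arbitrary constant, on which the constants in $O(\cdot)$ depend.

**Theorem 1.1.** *There is an explicit signed $\varepsilon$-sample for LTFs under the uniform measure on $\mathcal{B}_n$, of size $(n/\varepsilon)^{O(1)}$ and weight $O((n/\varepsilon)^\gamma)$.*

The points of a signed $\varepsilon$-sample form an $\varepsilon$-net, so Theorem 1.1 contains the main theorem of [RS10]. Moreover, if the weight is $W$, then every halfspace of measure at least $2\varepsilon$ contains an $\varepsilon/W$ fraction of the list.

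The seed length is optimal up to a constant factor for $2^{-n}\le\varepsilon<1/4$. Indeed, fewer than $n$ points lie on a hyperplane through the origin, and hence miss a halfspace of measure at least $1/4$. Also, subcubes are halfspaces, so at least $1/(2\varepsilon)$ points are needed.

We get the same bounds on the unit sphere.

**Theorem 1.2.** *For $n\ge3$ there is an explicit signed $\varepsilon$-sample for spherical caps under the uniform measure on $\mathbb{S}^{n-1}$, of size $(n/\varepsilon)^{O(1)}$ and weight $O((n/\varepsilon)^\gamma)$. Its points are given as normalized integer vectors.*

Both theorems come from a statement about products. Following Gopalan, Kane and Meka [GKM18], a *Fourier shape* on $[m]^n$ is a function $f(x)=\prod_{j=1}^nf_j(x_j)$, where each $f_j$ takes values in the closed complex unit disk.

**Theorem 1.3.** *There is an explicit signed $\varepsilon$-sample for Fourier shapes under the uniform measure on $[m]^n$, of size $(mn/\varepsilon)^{O(1)}$ and weight $O((mn/\varepsilon)^\gamma)$.*

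**Corollary 1.4.** *Fix an integer $r$. A single explicit signed $\varepsilon$-sample on $[m]^n$, with the bounds of Theorem 1.3 and constants depending also on $r$, serves every Boolean function of $r$ tests of the following kinds:*

1. *combinatorial rectangles $A_1\times\dots\times A_n$;*
2. *combinatorial shapes, that is, predicates of $|\{j:x_j\in A_j\}|$;*
3. *congruences $\sum_jg_j(x_j)\equiv z\pmod M$, for integer-valued $g_j$ and any modulus $M$;*
4. *inequalities $\sum_jg_j(x_j)\ge\theta$, for real-valued $g_j$.*

The first item settles the signed version of the problem, going back to Even et al. [EGL+92], of approximating all combinatorial rectangles with $\mathsf{poly}(mn/\varepsilon)$ explicit points. We do not know how to make all the $\rho_j$ equal to $1$, or even nonnegative, in any of these results.

### 1.1 Proof technique

Let $k=\log(mn/\varepsilon)$. Our budget is $O(k)$ bits. The generators of [KM15, GKM18] repeatedly reduce the dimension to about its square root. Each round spends a seed of about this length, and the number of rounds is unbounded. We replace all the rounds by one signed expansion.

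Hash the coordinates to the leaves of a binary tree of depth $O(k)$. For a node $u$, let $\mu_u$ be the true mean of the product of the $f_j$ hashed below $u$, and let $a_u$ be its mean under an $O(1)$-wise independent distribution. The true means satisfy $\mu_u=\mu_{u0}\mu_{u1}$, while the estimates have a defect $\delta_u=a_{u0}a_{u1}-a_u$. We write $\mathbb{E}f$ exactly as a sum over antichains of the tree, where each node of the antichain contributes its defect.

Naming a node of depth $d$ takes $d$ bits. Suppose that the total variance of $f$ is at most $\mathsf{poly}(k)$. Then, below the first $O(\log k)$ levels, the defects at depth $d$ have expected total size $2^{-\Omega(d)}$. So every bit spent on describing a correction buys a constant factor in accuracy, and it suffices to keep the $2^{O(k)}$ antichains that have descriptions of length $O(k)$. When the total variance is large, we show instead that every term we keep is negligible, as is $\mathbb{E}f$.

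Each retained term is a product of only $\mathsf{poly}(k)$ averages, each over $O(k)$ bits. We estimate such short products by a recursion of constant depth, which alternates a telescoping expansion with a sampler.

*Organization.* Section 2 collects the tools and builds the distribution that defines $a_u$. Section 3 treats short products. Section 4 proves Theorem 1.3, and Section 5 derives the other results.

### 1.2 Related works

For LTFs, Diakonikolas et al. [DGJ+10] analyzed bounded independence, and Meka and Zuckerman [MZ13] obtained seed length $O(\log n+\log^2(1/\varepsilon))$. For caps, the work of Karnin, Rabani and Shpilka [KRS12] was followed by the seed length $O(\log n+\log(1/\varepsilon)\log\log(1/\varepsilon))$ of Kothari and Meka [KM15]. Gopalan, Kane and Meka [GKM18] fool Fourier shapes, and through them LTFs, with seed length $O(k\log^2k)$. For rectangles, Gopalan and Yehudayoff [GY20] achieve $O((\log\log n+\log(m/\varepsilon))\log\log(m/\varepsilon))$. Their dependence on $n$ is better than ours, but the size is superpolynomial for $\varepsilon=1/n$. All of these generators are unweighted. Nets of polynomial size were known for rectangles [LLSZ97], LTFs [RS10] and combinatorial shapes [BDS13].

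We take several ideas from [GKM18]: the reduction from LTFs to Fourier shapes, the division into low and high variance, and the ideas behind Lemmas 2.4 and 2.5. Spreading the variance by hashing is already central in [RS10].

Weighted generators were developed for read-once branching programs [BCG20, CL20]. The error reductions of [CDR+21, PV21, Hoz21] start from a generator of error $1/\mathsf{poly}(n)$, which is the object that is missing here. Corrections organized along a binary tree appear in the work on regular programs in [CHL+23, CL24], whose seed lengths are superlogarithmic for $\varepsilon=1/n$. Section 3 adapts known methods. It combines Smolyak's telescoping of tensor products [Smo63] with the reuse of one sampler seed for many averages [NZ96, Arm98, CL20, Hoz21]; see [CW25] for related results on short programs. The main new ingredient is the depth-weighted expansion over a hashed tree in Section 4.

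## 2 Preliminaries

Logarithms are to base $2$. We say *shape* for Fourier shape.

### 2.1 Operations on signed samples

All our samples have size $2^s$ for an integer $s$, the *seed length*. Repeating the list increases the seed length without changing the estimates or the weight. We use three operations.

- The *tensor product* of samples on $\Omega$ and $\Omega'$ lists all pairs of points and multiplies their weights. Seed lengths add, and $(P\otimes P')[f\otimes f']=P[f]\,P'[f']$.
- A *sum* $\pm P_1\pm\dots\pm P_T$ of samples of seed length at most $s$ and weight at most $W$ is realized with seed length $s+\lceil\log T\rceil$ and weight at most $2^{\lceil\log T\rceil}W$. The extra bits select a summand, and unused selections get weight zero.
- An *average* of $2^b$ samples is realized with $b$ extra bits and no increase in the maximum weight.

### 2.2 Limited independence and small bias

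**Fact 2.1** (see [Vad12]). *If $m$ is a power of $2$, then a $t$-wise independent distribution on $[m]^n$ with uniform marginals can be generated efficiently from $O(t\log(mn))$ bits.*

**Fact 2.2** ([NN93]). *From $O(\log(N/\beta))$ bits one can efficiently generate a string in $\{0,1\}^N$ such that, for every $s$, any $s$ given positions take any given values with probability at most $2^{-s}+\beta$.*

### 2.3 Samplers

Guruswami, Umans and Vadhan [GUV09, Theorem 1.5] construct, for every $R$ and $\eta>0$, an explicit extractor $\mathrm{Ext}:\{0,1\}^{4R}\times\{0,1\}^d\to\{0,1\}^R$ for min-entropy $2R$, with error $\eta/4$ and $d=O(\log(R/\eta))$. We use it as a sampler in the usual way [Zuc97].

**Lemma 2.3.** *There is an absolute integer constant $c_0\ge1$ with the following property. Let $R\ge2$ and $2^{-R}\le\eta\le1/2$, and let $P$ have seed length at most $R$ and weight at most $W$. For each $Z\in\{0,1\}^{4R}$ one can efficiently compute from $P$ a sample $P^Z$, of seed length at most $c_0\log(R/\eta)$ and weight at most $W$, such that for every complex function $f$ with $|f|\le1$,*
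$$\Pr_Z\big[\,|P^Z[f]-P[f]|>\eta W\,\big]\le2^{-R}.$$

*Proof.* Index the entries of $P$ by $\{0,1\}^R$, and let $P^Z$ consist of the entries with indices $\mathrm{Ext}(Z,y)$ for $y\in\{0,1\}^d$. For a function from $\{0,1\}^R$ to $[-W,W]$, fewer than $2^{2R}$ values of $Z$ overestimate the mean by more than $\eta W/2$. Otherwise the uniform distribution on those values would contradict the extractor property. Apply this to the real and imaginary parts of $j\mapsto\pm\rho_jf(x_j)$. The failure probability is at most $4\cdot2^{-2R}\le2^{-R}$. □

### 2.4 The base distribution

A shape is *unimodular* if all values of all the $f_j$ have modulus $1$. Each point of the disk is the mean of a random point of the circle. Making this replacement independently for every value of every $f_j$ writes any shape as a convex combination of unimodular shapes. Hence a signed $\varepsilon$-sample for unimodular shapes is one for all shapes.

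For a unimodular shape put $\mu_j=\mathbb{E}f_j$ and $v_j=1-|\mu_j|\in[0,1]$. Up to a factor of $2$, $v_j$ is the variance of $f_j$. For $I\subseteq[n]$ and an integer $c\ge1$ define
$$f_I(x)=\prod_{j\in I}f_j(x_j),\quad \mu_I=\prod_{j\in I}\mu_j,\quad v(I)=\sum_{j\in I}v_j,\quad w_c(I)=\sum_{\substack{j_1,\dots,j_c\in I\\ \text{distinct}}}v_{j_1}\cdots v_{j_c},$$
where the last sum is over ordered tuples. Note that $|\mu_I|\le e^{-v(I)}$.

It is important that the next bound involves only distinct indices, since such a bound shrinks under hashing even when some $v_j$ are large.

**Lemma 2.4.** *For every integer $c\ge2$ there is a constant $C_c$ such that, for every unimodular shape $f$, every $I\subseteq[n]$, and every $9c$-wise independent $X\in[m]^n$ with uniform marginals,*
$$|\mathbb{E}f_I(X)-\mu_I|\le C_c\,w_c(I).$$

*Proof.* Constants in this proof depend only on $c$. We first show that $8c$-wise independence gives error $O(v^c)$, where $v=v(I)$. This is trivial if $v=0$ or $v\ge1$, so let $0<v<1$.

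Multiplying each $f_j$ by a unit scalar, assume that $\mu_j\ge0$. Write $f_j(X_j)=e^{\mathrm{i}\theta_j}$ with $\theta_j\in(-\pi,\pi]$. Since $\theta^2\le5(1-\cos\theta)$ on this interval, $\sum_{j\in I}\mathbb{E}\theta_j^2\le5v$. Put $\tau=v^{1/4}$, call $j\in I$ *large* if $|\theta_j|>\tau$, and let $N$ be the number of large indices. Then $\mathbb{E}N\le5\sqrt v$.

Let $S$ be the sum of $\theta_j$ over the indices of $I$ that are not large, minus the expectation of that sum. Let $Y_j=e^{\mathrm{i}\theta_j}-1$ if $j$ is large, and $Y_j=0$ otherwise. Up to a constant factor of modulus $1$, we have $f_I(X)=e^{\mathrm{i}S}U$, where $U=\prod_{j\in I}(1+Y_j)$ has modulus $1$. Define
$$p=\sum_{\ell<4c}\frac{(\mathrm{i}S)^\ell}{\ell!},\qquad U'=\sum_{T\subseteq I,\ |T|<4c}\ \prod_{j\in T}Y_j,\qquad H=\binom N{4c}.$$
Taylor's theorem gives $|e^{\mathrm{i}S}-p|\le S^{4c}$. If $N<4c$ then $U'=U$, and otherwise $|U-U'|=O(N^{4c})=O(H)$. Therefore, for a constant $C$,
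$$|e^{\mathrm{i}S}U-pU'|\le S^{4c}+C(1+S^{4c})H.\tag{2.1}$$

Both $pU'$ and the right-hand side of (2.1) are sums of functions of at most $8c$ coordinates. Their expectations are thus the same as under full independence. So the error is at most twice the expectation of that right-hand side under full independence.

Under full independence, $S$ is a sum of independent centered variables bounded by $2\tau$, with total variance at most $5\tau^2$. Expanding the power gives $\mathbb{E}S^{8c}=O(\tau^{8c})=O(v^{2c})$. Also, $H^2$ counts pairs of $4c$-sets of large indices. Grouping the pairs by their union gives
$$\mathbb{E}H^2=O\Big(\sum_{\ell=4c}^{8c}(\mathbb{E}N)^\ell\Big)=O(v^{2c}).$$
By Cauchy–Schwarz the error is $O(v^c)$, as claimed.

Now let $J$ consist of the $c-1$ indices of $I$ with the largest $v_j$, or let $J=I$ if $|I|<c$. The vector $X_J$ is uniform, and conditioned on it the other coordinates are $8c$-wise independent and uniform. So the error for $I$ is $O(v(I\setminus J)^c)$. Finally, $v(I\setminus J)^c\le w_c(I)$: when $j_1,\dots,j_c$ are chosen in turn, the indices still available always have total $v$-mass at least $v(I\setminus J)$. □

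We also need the estimate of $f_I$ to be bounded away from $1$ in modulus when $v(I)$ is not small.

**Lemma 2.5.** *There is an absolute constant $\kappa>0$ such that the following holds for every fixed $c\ge2$. Let $m$ be a power of $2$, and let $k\ge\log(mn)$ be a sufficiently large integer. From $O(k)$ bits one can efficiently generate a $9c$-wise independent $X\in[m]^n$ with uniform marginals such that, for every unimodular shape $f$ and every $I\subseteq[n]$,*
$$|\mathbb{E}f_I(X)|\le1-\frac{\kappa}{k}\min\{v(I),1\}.$$

*Proof.* Let $K$ be the power of $2$ in $[2k,4k)$. Choose $r$ uniformly from $\{0,\dots,K-1\}$, assign pairwise independent uniform $K$-bit strings to the coordinates, and let $T$ be the set of coordinates whose strings begin with $r$ zeros. Take two independent $9c$-wise independent vectors $X'$ and $X''$. Let $X$ agree with $X'$ on $T$ and with $X''$ elsewhere. This uses $O(k)$ bits, and $X$ is $9c$-wise independent conditioned on any $T$.

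For fixed $T$, Lemma 2.4 and the Bonferroni inequality give
$$|\mathbb{E}[f_I(X)\mid T]|\le|\mathbb{E}f_{I\cap T}(X')|\le1-v(I\cap T)+(C_2+1)\,w_2(I\cap T).$$
For fixed $r$ put $z=2^{-r}v(I)$. By pairwise independence, the mean of the right-hand side is at most $1-z+(C_2+1)z^2$.

Let $z_0=1/(2C_2+2)$ and consider the least $r\ge0$ for which $z\le z_0$. It is smaller than $K$, because $v(I)\le2^k$. For this $r$ we have $z\ge(z_0/2)\min\{v(I),1\}$, and the bound is at most $1-z/2$. This value of $r$ is chosen with probability at least $1/(4k)$, and every other value contributes at most $1$ in modulus. Take $\kappa=z_0/16$. □

## 3 Construction for short products

We begin with shapes whose number of coordinates is polynomial in the seed length. The alphabet may be exponentially large.

**Proposition 3.1.** *Fix an integer $a\ge1$. For every sufficiently large integer $q$ and every $\Sigma=\{0,1\}^r$ with $r\le q^2$, there is an explicit signed $2^{-q^2}$-sample for shapes on $\Sigma^{q^a}$, with seed length $O(q^2)$ and weight at most $q^{2aq}$.*

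We keep a sequence of samples of increasing accuracy, each with seed length proportional to the logarithm of its accuracy. A telescoping expansion multiplies the number of coordinates by $q$. The sampler then restores the seed lengths.

*Proof.* Put
$$R=(8c_0+4)q^2,\qquad \eta_s=q^{2s}2^{-2q},\qquad p_s=q^{2s+2}2^{-3q^2}.$$
For $s=0,\dots,a$ we construct samples $P_{s,0},\dots,P_{s,q}$ on $\Sigma^{q^s}$. They depend on independent uniform strings $Z_0,\dots,Z_s\in\{0,1\}^{4R}$ and have the following properties.

1. $P_{s,\ell}$ has seed length at most $4c_0q(\ell+1)$ and weight at most $q^{2s\ell}$.
2. For each shape $f$, with probability at least $1-p_s$ over $Z_0,\dots,Z_s$, we have $|P_{s,\ell}[f]-\mathbb{E}f|\le\eta_s^{\ell+1}$ for all $0\le\ell\le q$.

To *compress at level $\ell$* means to apply Lemma 2.3 with $\eta=2^{-3q(\ell+1)}$. For large $q$ the resulting seed length is at most $4c_0q(\ell+1)$. If the weight is at most $q^{2a\ell}\le2^{q(\ell+1)}$, then compression changes the estimate of a given shape by at most $\eta_0^{\ell+1}$, except with probability $2^{-R}$.

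Let $P_{0,\ell}$ be the list of all elements of $\Sigma$, with unit weights, compressed at level $\ell$ using $Z_0$. Both properties hold, since $(q+1)2^{-R}\le p_0$.

Suppose that stage $s<a$ is complete. Put $\Delta_0=P_{s,0}$ and $\Delta_\ell=P_{s,\ell}-P_{s,\ell-1}$ for $1\le\ell\le q$. Define
$$Q_\ell=\sum_{|\lambda|\le\ell}\Delta_{\lambda_1}\otimes\dots\otimes\Delta_{\lambda_q},$$
where $\lambda$ ranges over vectors of nonnegative integers and $|\lambda|=\sum_b\lambda_b$.

There are at most $(q+1)^\ell$ summands. Each has seed length at most $8c_0q^2+q$. Each has weight at most $2^\ell q^{2s\ell}$, because $\Delta_0$ has weight at most $1$. So $Q_\ell$ has seed length at most $R$ and weight at most $(4q+4)^\ell q^{2s\ell}\le q^{2(s+1)\ell}$. Let $P_{s+1,\ell}$ be $Q_\ell$ compressed at level $\ell$ using $Z_{s+1}$. Property 1 holds.

For property 2, write $f=g_1\otimes\dots\otimes g_q$, where the $g_b$ are shapes on $\Sigma^{q^s}$. Except with probability $qp_s$, the estimates of stage $s$ are accurate for all the $g_b$. Assume this, and put
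$$e_{b,\ell}=\Delta_\ell[g_b]\quad(0\le\ell\le q),\qquad e_{b,q+1}=\mathbb{E}g_b-P_{s,q}[g_b].$$
Then $\mathbb{E}g_b=\sum_{\ell=0}^{q+1}e_{b,\ell}$, and $|e_{b,\ell}|\le(2\eta_s)^\ell$ for every $\ell$, including $\ell=0$. At most $q^j$ vectors have $|\lambda|=j$. Hence, for $\ell\le q$,
$$|\mathbb{E}f-Q_\ell[f]|=\Big|\sum_{\substack{\lambda\in\{0,\dots,q+1\}^q\\|\lambda|>\ell}}\ \prod_{b=1}^qe_{b,\lambda_b}\Big|\le\sum_{j>\ell}(2q\eta_s)^j\le(4q\eta_s)^{\ell+1}.$$
The string $Z_{s+1}$ is independent of the $Q_\ell$. So, except with probability $(q+1)2^{-R}$, compression adds at most $\eta_0^{\ell+1}$ to the error at every level $\ell$. The total error is at most $\eta_{s+1}^{\ell+1}$, and the total failure probability is at most $qp_s+(q+1)2^{-R}\le p_{s+1}$. This completes the induction.

The required sample is the average of $P_{a,q}$ over all values of $Z_0,\dots,Z_a$. It has seed length $O(q^2)$ and weight at most $q^{2aq}$, and it can be listed in time $2^{O(q^2)}$. For large $q$ its error is at most
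$$\eta_a^{q+1}+p_a(1+q^{2aq})\le2^{-q^2}.\qquad\square$$

## 4 The main construction

We restate the theorem to be proved.

THEOREM 1.3. *There is an explicit signed $\varepsilon$-sample for Fourier shapes under the uniform measure on $[m]^n$, of size $(mn/\varepsilon)^{O(1)}$ and weight $O((mn/\varepsilon)^\gamma)$.*

*Proof.* We may assume that $\gamma\le1$. We may also assume that $m$ is a power of $2$. Otherwise take a power of $2$, say $m'$, in $[2mn/\varepsilon,4mn/\varepsilon)$, and map $[m']$ onto $[m]$ as evenly as possible. A shape on $[m]^n$ pulls back to a shape on $[m']^n$, and its mean changes by at most $nm/m'\le\varepsilon/2$. It then suffices to apply the theorem with $m'$, $\varepsilon/2$ and $\gamma/2$.

Let $k$ be the larger of $\lceil\log(mn/\varepsilon)\rceil$ and a sufficiently large integer depending on $\gamma$. Set
$$c=\lceil16/\gamma\rceil+2,\qquad D=\lceil\gamma k/4\rceil,\qquad d_0=\lceil(8c+2)\log k\rceil,\qquad B=2^{d_0}.$$
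Then $d_0<D\le k$, $\ 8^D\le2^k$, and $(c-\frac32)D\ge4k$.

Let $X$ be the distribution of Lemma 2.5, and write $X(y)$ for its output on the seed $y$. Choose $h:[n]\to\{0,1\}^D$ by generating its $nD$ bits as in Fact 2.2, with $\beta=2^{-10ck}$. This takes $O(k)$ bits, and
$$\text{any } s\le10ck \text{ given bits of } h \text{ take given values with probability at most } 2\cdot2^{-s}.\tag{4.1}$$

*The expansion.* A *node* is a binary string $u$ with $d_0\le|u|\le D$. The nodes form a forest of complete binary trees, whose $B$ *roots* are the strings of length $d_0$. Two nodes are *comparable* if one is a prefix of the other. Incomparable nodes are ordered from left to right lexicographically.

For an antichain $M$ of nodes put $\mathrm{cost}(M)=\sum_{u\in M}|u|$. Let $F(M)$ be the set of topmost nodes among those incomparable with every member of $M$. Thus $F(\emptyset)$ is the set of roots, and every leaf has exactly one prefix in $M\cup F(M)$.

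Let $I_u$ be the set of $j$ such that $u$ is a prefix of $h(j)$. Fix a unimodular shape $f$ and define
$$\mu_u=\mu_{I_u},\qquad a_u=\mathbb{E}_Xf_{I_u}(X),\qquad
\delta_u=\begin{cases}a_{u0}a_{u1}-a_u&\text{if }|u|<D,\\ \mu_u-a_u&\text{if }|u|=D.\end{cases}$$
All $\mu_u$ and $a_u$ have modulus at most $1$. For $|u|<D$ we have $\mu_u=\mu_{u0}\mu_{u1}$ and $w_c(I_{u0})+w_c(I_{u1})\le w_c(I_u)$. So Lemma 2.4 gives, for every node,
$$|\delta_u|\le2C_c\,w_c(I_u).\tag{4.2}$$
Put
$$\mathrm{term}(M)=\prod_{u\in M}\delta_u\prod_{u\in F(M)}a_u,\qquad A(h)=\sum_{\mathrm{cost}(M)<D}\mathrm{term}(M).$$
All sums over $M$ range over antichains.

**Lemma 4.1.** *For every $h$,*
$$|\mathbb{E}f-A(h)|\le\sum_{D\le\mathrm{cost}(M)<2D}\ \prod_{u\in M}|\delta_u|.$$

*Proof.* For a node $u$, let $S_u$ be the sum of $\mathrm{term}(M)$ over all antichains in the subtree of $u$, with $F(M)$ computed inside that subtree. We claim that $S_u=\mu_u$.

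At a leaf, $S_u=a_u+\delta_u=\mu_u$. At an internal node, the empty antichain contributes $a_u$ and the antichain $\{u\}$ contributes $\delta_u$. Every other antichain is a union of antichains in the two child subtrees, not both empty. These contribute $S_{u0}S_{u1}-a_{u0}a_{u1}$ in total. Hence $S_u=S_{u0}S_{u1}$, and the claim follows by induction. Multiplying over the roots gives
$$\mathbb{E}f=\sum_M\mathrm{term}(M).$$

If $\mathrm{cost}(M)\ge D$, list $M$ from left to right, and call the shortest initial segment of cost at least $D$ its *head*. A head has cost less than $2D$.

Fix a head $M'$ with last node $z$. Let $F_-$ and $F_+$ be the members of $F(M')$ to the left and to the right of $z$, respectively. The nodes to the right of $z$ are exactly those in the subtrees rooted in $F_+$. So the antichains with head $M'$ are obtained by adding to $M'$ an arbitrary antichain in each of these subtrees. By the claim, their terms add up to
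$$\prod_{u\in M'}\delta_u\prod_{u\in F_-}a_u\prod_{u\in F_+}\mu_u,$$
which has modulus at most $\prod_{u\in M'}|\delta_u|$. Sum over the heads. □

The upper limit $2D$ in this lemma is what lets us use a short seed for $h$. We next describe $A(h)$. A *cut* is a set of nodes that contains exactly one prefix of each leaf.

**Lemma 4.2.** *There is a list of at most $8^D$ pairs $(\sigma,\Pi)$, each consisting of a sign and a cut, such that*
$$A(h)=\sum_{(\sigma,\Pi)}\sigma\prod_{u\in\Pi}a_u.$$
*The list is independent of $f$ and $h$ and is computable in time $2^{O(k)}$. Each cut in it has at most $B+3D$ nodes and contains all but at most $D$ of the roots.*

*Proof.* An antichain of cost $L$ is determined by the concatenation of its nodes and the positions at which they end. So at most $\sum_{L<D}4^L\le4^D$ antichains have cost less than $D$, and they can be enumerated in this way.

Such an antichain $M$ contains no leaf and has at most $D$ members. Expanding each $\delta_u=a_{u0}a_{u1}-a_u$ writes $\mathrm{term}(M)$ as a signed sum over at most $2^D$ cuts.

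A member of $F(M)$ is either a root or the sibling of a prefix of a member of $M$. Hence $|F(M)|\le B+D$, and each cut has at most $2D$ further nodes. A root whose tree contains no member of $M$ belongs to $F(M)$. □

**Lemma 4.3.** $|\mathbb{E}_hA(h)-\mathbb{E}f|\le2^{-3k}$.

*Proof.* Let $V=v([n])$. There are two cases.

*Case 1: $V\le k^4$.* Let $M$ be an antichain of cost less than $2D$. The sets $I_u$, $u\in M$, are disjoint. So $\prod_{u\in M}w_c(I_u)$ is a sum over the ways to assign an ordered $c$-tuple of indices to each $u\in M$, with all $c|M|$ indices distinct. An assignment contributes the product of its $v_j$ if $c\cdot\mathrm{cost}(M)$ specified bits of $h$ take specified values, and zero otherwise. By (4.1),
$$\mathbb{E}_h\prod_{u\in M}w_c(I_u)\le2\prod_{u\in M}V^c2^{-c|u|}.$$
Combining this with (4.2) and Lemma 4.1,
$$\begin{aligned}
\mathbb{E}_h|\mathbb{E}f-A(h)|
&\le2\sum_{\mathrm{cost}(M)\ge D}\ \prod_{u\in M}2C_cV^c2^{-c|u|}\\
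&\le2\cdot2^{-(c-3/2)D}\prod_{\text{nodes }u}\big(1+2C_cV^c2^{-3|u|/2}\big)\\
&\le2\cdot2^{-4k}\exp\Big(2C_cV^c\sum_{d\ge d_0}2^{-d/2}\Big).
\end{aligned}$$
Since $V^c\le k^{4c}$ and $2^{d_0/2}\ge k^{4c+1}$, the argument of the exponential is at most $7C_c/k$. The whole expression is at most $2^{-3k}$.

*Case 2: $V>k^4$.* Here $|\mathbb{E}f|\le e^{-k^4}$, and we show that $A(h)$ is also small. Choose $J\subseteq[n]$ with $k^4\le v(J)\le k^4+1$, so that $v(J)\le B^{1/4}$. Let $t=\lceil8k/d_0\rceil$. Then $t\le k$ and $8k\le td_0\le9k$.

If $v(I_u\cap J)\ge t$ for a root $u$, then $w_t(I_u\cap J)\ge1$, since removing fewer than $t$ indices leaves mass at least $1$. By (4.1), $\mathbb{E}_hw_t(I_u\cap J)\le2v(J)^tB^{-t}$. So the probability that some root has $v(I_u\cap J)\ge t$ is at most
$$2B\cdot B^{-3t/4}\le2B\cdot2^{-6k}\le2^{-5k}.$$

If there is no such root, then
$$\sum_{\text{roots }u}\min\{v(I_u),1\}\ge\sum_{\text{roots }u}\frac{v(I_u\cap J)}k\ge k^3.$$
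Each cut $\Pi$ in Lemma 4.2 omits at most $D$ roots. So Lemma 2.5 gives
$$\Big|\prod_{u\in\Pi}a_u\Big|\le\exp\big(-\kappa(k^3-D)/k\big)\le2^{-5k}.$$
For the remaining $h$ these products have modulus at most $1$. Thus $\mathbb{E}_h|A(h)|\le8^D\cdot2\cdot2^{-5k}\le2\cdot2^{-4k}$, and the lemma follows. □

*The sample.* Let $\Sigma$ be the set of seeds of $X$. Choose an integer $q=O(\sqrt k)$ with $q^2\ge\max\{3k,\log|\Sigma|\}$, and put $a=16c+6$. Then $q^a\ge k^{8c+3}\ge B+3D$. Let $P$ be the sample on $\Sigma^{q^a}$ given by Proposition 3.1.

For a function $h$ and a cut $\Pi=\{u_1,\dots,u_p\}$ from Lemma 4.2, the sets $I_{u_1},\dots,I_{u_p}$ partition $[n]$. Map a point $(y_1,y_2,\dots)$ of $\Sigma^{q^a}$ to the point of $[m]^n$ that agrees with $X(y_b)$ on $I_{u_b}$ for each $b\le p$. Let $P_{h,\Pi}$ be the image of $P$ under this map, with the same weights. Our final sample is
$$P^*=\mathbb{E}_h\sum_{(\sigma,\Pi)}\sigma\,P_{h,\Pi}.$$

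It does not depend on $f$. Its seed consists of $O(k)$ bits for $h$, at most $3D$ bits for $(\sigma,\Pi)$, and $O(q^2)=O(k)$ bits for $P$. It can be listed in time $2^{O(k)}$. Its weight is at most
$$8^Dq^{2aq}=2^{3\gamma k/4+O(\sqrt k\log k)}\le2^{\gamma k}.$$

The map above pulls $f$ back to $\prod_{b\le p}f_{I_{u_b}}(X(y_b))$. This is a shape on $\Sigma^{q^a}$ with mean $\prod_{u\in\Pi}a_u$. By Proposition 3.1 and Lemmas 4.2 and 4.3,
$$|P^*[f]-\mathbb{E}f|\le8^D2^{-q^2}+2^{-3k}\le2^{-k}\le\varepsilon.$$
This holds for all unimodular shapes, and hence for all shapes. Theorem 1.3 is proved. □

## 5 Construction for threshold functions and spherical caps

A signed sample does not preserve pointwise inequalities, so we cannot sandwich a test between simpler ones. We use exact representations instead.

For $F:[m]^n\to\mathbb{C}$, let $\|F\|_*$ be the infimum of $\sum_b|\alpha_b|$ over all ways to write $F=\sum_b\alpha_bf^{(b)}$ with shapes $f^{(b)}$. A product of shapes is a shape, so $\|FF'\|_*\le\|F\|_*\|F'\|_*$. By linearity, a signed $\varepsilon$-sample for shapes estimates $\mathbb{E}F$ with error at most $\varepsilon\|F\|_*$. The following lemma is essentially the reduction of [GKM18].

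**Lemma 5.1.** *Let $S(x)=\sum_jg_j(x_j)$ on $[m]^n$.*

1. *If the $g_j$ are integer-valued, then the indicators of $S\equiv z\pmod M$ and of $S=z$ have norm at most $1$.*
2. *If the $g_j$ are real-valued, then the indicator of $S\ge\theta$ has norm $O(mn\log(mn))$.*

*Proof.* The indicator of the congruence is $\frac1M\sum_{b=0}^{M-1}e^{2\pi\mathrm{i}b(S-z)/M}$, an average of shapes. Equality is the case of a sufficiently large $M$.

For the second part, $S\ge\theta$ is an LTF of the $mn$ indicators of the events $x_j=y$. Every LTF of $N$ Boolean variables has an integer representation with coefficients of magnitude $2^{O(N\log N)}$ [MTT61]. So we may assume that the $g_j$ and $\theta$ are integral and that $|S-\theta|<M/2$, for an integer $M=2^{O(mn\log(mn))}$.

The test is then $\varphi((S-\theta)\bmod M)$, where $\varphi$ is the indicator of an interval in $\mathbb{Z}_M$. Summing a geometric series gives $|\hat\varphi(b)|\le1/(2\min\{b,M-b\})$ for $0<b<M$. The Fourier expansion of $\varphi$ therefore writes the test as a combination of shapes, with coefficients of total modulus $O(\log M)$. □

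*Proof of Theorem 1.1 and Corollary 1.4.* A rectangle is a shape. A combinatorial shape is a sum of at most $n+1$ equality tests. So by Lemma 5.1 each test in the corollary, as well as its complement, has norm $O(mn\log(mn))$. A Boolean function of $r$ tests is a sum of at most $2^r$ products of $r$ tests or complements. Its norm is therefore at most some $K=(mn)^{O(r)}$.

Apply Theorem 1.3 with error $\varepsilon/K$, and with $\gamma$ divided by a suitable constant. Theorem 1.1 is the case $m=2$, $r=1$. □

On the sphere, membership of a normalized Gaussian vector in a cap depends on two sums over the coordinates: an inner product and the squared length.

*Proof of Theorem 1.2.* Let $\eta=\varepsilon/(6\sqrt n)$. Let $L$ be an odd integer that is a sufficiently large polynomial in $n/\eta$, and put $m=L^4$.

For a standard normal variable $\xi$, round $L\xi$ to the nearest odd integer in $[-L^2,L^2]$. Approximate the cumulative distribution function of the result by multiples of $1/m$, to within $O(1/m)$. This yields, in polynomial time, a map $\psi$ from $[m]$ to these odd integers whose output on a uniform input is within statistical distance $O(L^{-2})$ of the rounded variable. For $x\in[m]^n$ put $g(x)=(\psi(x_1),\dots,\psi(x_n))$. This vector is never zero.

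A uniform $x$ can be coupled with a standard Gaussian vector $\Gamma$ so that $\|g(x)-L\Gamma\|_2\le\sqrt n$, except with probability $O(n/L^2)$. Also $\|\Gamma\|_2\ge L^{-1/2}$, except with probability $L^{-1/2}$. Hence, with probability at least $1-\eta$,
$$\Big\|\frac{g(x)}{\|g(x)\|_2}-\frac{\Gamma}{\|\Gamma\|_2}\Big\|_2\le2\sqrt{n/L}\le\eta.$$

Fix a unit vector $v$ and a threshold $\theta$. Let $F(x)$ indicate that $g(x)/\|g(x)\|_2$ lies in the cap $\{y\in\mathbb{S}^{n-1}:\langle v,y\rangle\ge\theta\}$. For $n\ge3$ and uniform $y\in\mathbb{S}^{n-1}$, the density of $\langle v,y\rangle$ is at most $\sqrt n$. So $\mathbb{E}F$ differs from the measure of the cap by at most $\eta+2\eta\sqrt n\le\varepsilon/2$.

We have the exact identity
$$F(x)=\sum_{z=1}^{nL^4}\mathbf{1}\Big[\sum_j\psi(x_j)^2=z\Big]\cdot\mathbf{1}\Big[\sum_jv_j\psi(x_j)\ge\theta\sqrt z\Big].$$
By Lemma 5.1, $\|F\|_*\le K$ for some $K=\mathsf{poly}(n/\varepsilon)$ that does not depend on the cap.

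Take the sample of Theorem 1.3 with error $\varepsilon/(2K)$, and with $\gamma$ divided by a suitable constant. Replace each of its points $x$ by $g(x)/\|g(x)\|_2$. The resulting sample has the stated size and weight, and it estimates the measure of every cap to within $\varepsilon$. □
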